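# Model Evolution Under Wide-Scale Random Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide-scale random noise is a very simple mutator in the evolvability model: it adds an isotropic vector of random magnitude to the parameters. P. Valiant proved that it evolves linear and fixed-degree polynomial functions over every distribution under squared loss, and conjectured that it works for more general classes of losses. We prove the conjecture for all convex losses, including non-smooth ones. For the non-convex losses $\|\hat y-y\|^c$ we find a sharp threshold. With a fixed tolerance and accurate fitness evaluation, the mutator attains small loss in polynomial time over every distribution if and only if $c>1/3$. If the tolerance may depend on the genome, it succeeds for every $c>0$. The proofs integrate by parts along rays to replace the gradient of the loss by its radial derivative.

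## 1 Introduction and Related Work

Evolvability (L. Valiant, 2009) asks which functions can be acquired by mutation and selection with polynomial resources. P. Valiant (2012; 2014) showed that fixed-degree polynomials are evolvable for all distributions and all convex losses. Lee and Valiant (2016) added the losses $|\hat y-y|^c$ for all $c>0$. In both results the mutator simulates an elaborate optimization algorithm. P. Valiant also introduced a natural mutator, *wide-scale random noise*, proved that it works for squared loss, and conjectured that it works for more general classes of losses.

To our knowledge the conjecture has remained open, even for absolute loss. Other simple mutators have been analyzed under smooth losses (Feldman, 2011; Angelino and Kanade, 2014; Nock and Nielsen, 2017), as have evolution strategies with adaptive step sizes (Morinaga et al., 2022; Gissler, 2026). The usual argument shows that an improving mutation is reasonably likely. At a kink of the loss, however, improving directions can be exponentially rare, and progress depends on neutral mutations.

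A related notion is the Neural Zeroth-order Kernel (NZK) of Zhang et al. (2026). They factor a zeroth-order update into a loss-dependent scalar and a random direction, identify its mean with kernel gradient descent, and compute the dimension-dependent effect of using one random vector twice. Selection has the same form, with a survival probability as the scalar. We use a radial identity (Lemma 1) to treat both classes of losses above. Our contributions are: **(1)** a proof of the conjecture for all convex losses; **(2)** the exact threshold $c=1/3$ for power losses under a fixed tolerance; **(3)** a proof for all $c>0$ under a genome-dependent tolerance.

## 2 Preliminary

Let $f(x;\theta)=J(x)\theta$ be a possibly vector-valued model with $\theta\in\mathbb R^d$. This covers fixed-degree polynomials and linearized networks. Given a teacher $\theta^*$ and a distribution $D$, put $w=\theta-\theta^*$ and
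$$F(w)=\mathbb E_{x\sim D}\,\mathcal L\big(f(x;\theta^*+w),f(x;\theta^*)\big).$$
Write $B(w,\rho)$ for a ball and $B_\rho=B(0,\rho)$. We assume $\|w_0\|\le1$ and consider two families.

* **Convex losses.** $\mathcal L\ge0$ is convex in the prediction, $\mathcal L(y,y)=0$, and the loss of each example is 1-Lipschitz in $w$ on $B_5$. This includes all powers at least 1, after scaling. For this family we set $c=1$.
* **Power losses.** $\mathcal L=\|\hat y-y\|^c$ with $0<c<1$, and $\|J(x)\|\le1$.

Polynomially bounded inputs, coefficients and losses reduce to these normalizations by rescaling. In both families, on $B_5$,
$$F(\lambda w)\le\lambda^cF(w)\quad(0\le\lambda\le1),\qquad |F(w)-F(w')|\le\|w-w'\|^c.\tag{1}$$

**Mutation.** Wide-scale random noise draws $\rho$ log-uniformly from $[\ell,u]$ and adds a vector $v$ uniform in $B_\rho$. We write $P_\rho$ and $\mathbb E_\rho$ when the scale is fixed. Arithmetic is over the reals.

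**Selection.** We use the standard rule (Feldman, 2011, Definition 2.2). Draw $p$ mutants, and estimate the loss of each mutant and of the parent from $s$ examples. A mutant is *beneficial* if its estimate is below the parent's by at least the tolerance $t$. It is *neutral* if the two differ by less than $t$. The survivor is a random beneficial mutant if one exists, and otherwise a random neutral one. If neither exists, the line goes extinct. *Exact evaluation* uses $F$ in place of the estimates.

We say the mutator **evolves** the model if there are parameters, depending only on $d,\epsilon,c$, with the following properties:

* $p,s,1/t,u,\log(1/\ell)$ and a number of generations $g$ are polynomially bounded in $d$ and $1/\epsilon$.
* For every distribution, teacher and start, $F(w_g)\le\epsilon$ with probability at least $1-\epsilon$.

We say it **reaches** the teacher if we only require $F(w_j)\le\epsilon$ for some $j\le g$.

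## 3 Selection as Kernel Descent

### 3.1 Evolution under convex losses

Put $W=(\rho^2-\|v\|^2)_+$. Suppose first that a mutant survives with probability $\psi(F(w+v))$, where $\psi$ is decreasing and both functions are smooth. Integration by parts gives
$$\mathbb E_\rho[\psi\,v]=\tfrac12\,\mathbb E_\rho[W\psi'\,\nabla F(w+v)].$$
The mean change of the model is therefore an average of kernel gradient steps for $J(x)J(x')^\top$, which is the expected NZK.

For our losses $\nabla F$ can be discontinuous or unbounded. But if we pair the step with $w+v$, using the same vector $v$ again, only the radial derivative appears, and (1) controls that derivative. Lee and Valiant (2016) exploit radial monotonicity in a related way to construct cutting planes.

**Lemma 1.** *Let $\Xi=\|w+v\|^2-\|w\|^2$, and use polar coordinates $w+v=re$. If $G$ is absolutely continuous along rays, and $G$ and $r\partial_rG$ are locally bounded, then*
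$$\mathbb E_\rho[G\,\Xi]=\mathbb E_\rho\big[G\,(dW-\|v\|^2)+W\,r\partial_rG\big],\tag{2}$$
*where $G$ is evaluated at $w+v$. If $S$ is bounded and star-shaped about $0$, with radial function $r_S$, then*
$$\mathbb E_\rho[\Xi\,1_S]=\mathbb E_\rho[(dW-\|v\|^2)1_S]-\frac1{|B_\rho|}\int_{\mathbb S^{d-1}}r_S(e)^d\,W(r_S(e)e-w)\,de.\tag{3}$$

*Proof.* Inside the ball, $\partial_r(r^dW)=r^{d-1}(dW-\|v\|^2-\Xi)$. Multiply by $G$ or $1_S$ and integrate along each ray. ∎

The first term in (3) is an outward diffusion of order $d\rho^2$. The second is an inward flux through the boundary of the accepted set. That flux is present even when no mutant is beneficial.

**Theorem 2.** *Wide-scale random noise with a fixed tolerance evolves the model under every convex loss. One choice of parameters serves all convex losses and all distributions, and any larger sample size also works.*

### 3.2 Extension to non-convex losses

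Define
$$\alpha=\frac{1+c}2,\qquad\kappa=\frac{1-c}{\alpha}.$$
We will show that the worst-case flux at scale $\rho$ has order $\rho^{1+\kappa}$. It dominates the diffusion exactly when $\kappa<1$, that is, when $c>1/3$.

**Theorem 3.** *For $1/3<c<1$, wide-scale random noise with a fixed tolerance reaches the teacher. Any larger sample size, or exact evaluation, also works.*

**Theorem 4.** *Let $0<c\le1/3$ and $A\ge1$. Take $d$ sufficiently large and then $\epsilon$ sufficiently small. For any $0<\ell<u$, any fixed $t\ge\epsilon^A$ and any $p,g\le\epsilon^{-A}$, there are a distribution on the unit ball and a start with the following property. Under exact evaluation, the model $\langle\theta,x\rangle$ attains loss at most $\epsilon$ within $g$ generations with probability at most $\epsilon$.*

Ties have probability zero, so the failure persists, with $2\epsilon$ as the probability bound, for all sufficiently large $s$.

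L. Valiant's original definition lets the tolerance depend on the current genome, between polynomially related inverse-polynomial bounds. This freedom removes the obstruction.

**Theorem 5.** *For every $0<c<1$, wide-scale random noise evolves the model with an efficiently computable tolerance $t(\theta)$ of this kind. The tolerance does not depend on the distribution or the teacher.*

## 4 Conclusion

Wide-scale random noise evolves linear models under all convex losses, and under all power losses when the tolerance may vary. With a fixed tolerance and accurate evaluation, it reaches the teacher exactly when $c>1/3$.

Two questions about fixed tolerances remain. Theorem 3 guarantees some accurate generation, and we do not prove that the last one is accurate. Theorem 4 does not exclude that deliberately noisy evaluation could help. The polynomial exponents in our upper bounds are large and unoptimized.

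# Appendix

## A Additional Discussions

### A.1 The law of the survivor

Under exact evaluation, a mutant's chance of selection depends only on its type. This chance is at least as large for a beneficial mutant as for a neutral one. Conditioned on survival, a generation can therefore be produced in two stages:

1. Choose a threshold $\tau\in\{F(w)-t,\ F(w)+t\}$, with probabilities depending on $w$.
2. Draw $(\rho,v)$ from the mutator conditioned on $F(w+v)<\tau$.

We call $(w,\tau)$ a *step*. We use this description only for $\tau>0$, where the level set $\{F=\tau\}$ is null by (1).

For finite $s$, fix all the samples and all mutants but one. That mutant's chance of selection is a nonincreasing function of its empirical loss. Empirical losses also have star-shaped sublevel sets. Dropping the flux in (3) thus gives
$$\mathbb E\,\Xi\le du^2\tag{4}$$
for any $s$, and also for each step of the exact process. Here extinction counts as $v=0$.

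### A.2 A loss with a flat floor

Let $0<c<1$, and let $\nu$ be the probability measure on $[-1,1]$ with density proportional to $(1-y^2)^{-\alpha}$. This is a classical equilibrium measure (Pólya and Szegő, 1931). It satisfies
$$\int|x-y|^c\,\nu(dy)=C_0+\chi(|x|),\qquad\chi(x)=c\int_1^{\max(x,1)}(y^2-1)^{\alpha-1}dy,\tag{5}$$
with $C_0\le1$. To verify this, differentiate in $x$ and use
$$\int_0^1\frac{y^{i-1}(1-y)^{j-1}}{(ay+b(1-y))^{i+j}}\,dy=\mathrm B(i,j)\,a^{-i}b^{-j}.$$
For $|x|<1$, take $(i,j)=(1-\alpha,c)$. The contributions of $y<x$ and $y>x$ are opposite multiples of $(1-x^2)^{\alpha-1}$, and they cancel. For $x>1$, take $i=j=1-\alpha$, which gives the derivative $c(x^2-1)^{\alpha-1}$.

In particular, $\chi$ vanishes on $[0,1]$, and $\chi(1+x)\asymp x^\alpha$ for $0\le x\le1$.

## B Detailed Proofs

Except in B.4, $N$ is the least integer at least $\max\{d,1/\epsilon,N_0\}$, where $N_0=N_0(c)$ is large. Constants $C$ depend only on $c$, and $o(1)$ refers to $N\to\infty$. In B.1–B.3 we take
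$$u=N^{-A},\quad u_0=uN^{-100},\quad t=uN^{-110},\quad\ell=\tfrac12(t/2)^{1/c},\quad p=N,$$
with $A=A(c)$ large. Put $\Lambda=\log(u/\ell)\le C\log N$. Exponents written $O(1)$ do not depend on $A$.

We often use one elementary fact. If the center and radius of a ball of radius $\rho$ change by at most $\xi\rho$, its uniform law changes by at most $Cd\xi$ in total variation (TV).

### B.1 The inward drift

**Lemma 6.** *If $B(w,\rho)\subset B_3$ and $0<h\le\tau/3$, then $P_\rho(|F(w+v)-\tau|\le h)\le Cdh/(\tau\rho)$.*

*Proof.* Let $\lambda^c=(\tau-2h)/(\tau+h)$, so that $1-\lambda\le Ch/\tau$. Let $X=w+v$. By (1), $F(X)\le\tau+h$ implies $F(\lambda X)<\tau-h$. The probability in question is therefore at most the TV distance between $X$ and $\lambda X$. ∎

Suppose $\|w\|\le2$ and $F(w)\ge2N^{-3}$. By Hoeffding's inequality and Lemma 6, a polynomial $s$ makes sampled and exact selection agree, except with any prescribed inverse-polynomial probability.

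Also, a mutant with $\rho\le2\ell$ changes $F$ by at most $t/2$. No such mutant is drawn with probability at most $e^{-N\log2/\Lambda}$. So extinction is negligible over polynomially many generations in $B_2$.

The next lemma is the source of the exponent $\alpha$.

**Lemma 7.** *Let $\phi$ be the restriction of $F$ to a line, parametrized by arc length. Suppose that $[0,r]$ lies in $B_3$ and that $\phi\le\phi(0)$ there. Then for $h>0$,*
$$m:=|\{y\in[0,r]:\phi(y)>\phi(0)-h\}|\ \ge\ C^{-1}r\min\{1,(h/r^c)^{1/\alpha}\}.$$

*Proof.* For $c=1$ this follows from the Lipschitz bound. Let $c<1$. Integration by parts gives
$$\int_0^\infty(|y-1|^c-1)\,y^{-1-\alpha}dy=\frac c\alpha\int_0^\infty\operatorname{sgn}(y-1)|y-1|^{c-1}y^{-\alpha}dy=0.$$
The last equality holds because $y\mapsto1/y$ exchanges the two signed parts when $2\alpha=1+c$. The first integrand is negative on $(0,2)$ and positive afterwards. Its integral over every half-line $[y_0,\infty)$ is therefore nonnegative.

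By continuity $m>0$, and we may assume $2m<r$. Let $Y$ satisfy $\Pr(Y>y)=(2m/y)^\alpha$ for $y\ge2m$. Rescaling the preceding inequality gives $\mathbb E|Y-b|^c\ge|b|^c$ for $b>0$. The same bound is obvious for $b\le0$.

Now $\|z\|^c$ is a constant times the spherical average of $|\langle z,e\rangle|^c$. So $\phi$ is a nonnegative mixture of constants and functions $|y-b|^c$, and hence $\mathbb E\phi(Y)\ge\phi(0)$.

The density of $Y$ is at most $1/(2m)$, and $\phi(y)-\phi(0)\le y^c$ for all $y>0$. Consequently
$$0\le-h\Big(\tfrac12-(2m/r)^\alpha\Big)+\frac\alpha{\alpha-c}\,r^c(2m/r)^\alpha.$$
Rearranging proves the claim. ∎

**Lemma 8.** *Let $P$ be uniform on a ball of radius $\rho$ inside $B_3$, and let $0<h\le\rho^c$. Then*
$$P(\tau-h<F<\tau)\ge\frac{(h/\rho^c)^{1/\alpha}}{Cd}\,P(F<\tau)\,P(F\ge\tau).$$

*Proof.* Let $S_1=\{F\le\tau-h\}$, $S_2=\{F\ge\tau\}$, and let $S_3$ be the open set between them. Put $\delta=C^{-1}(h/\rho^c)^{1/\alpha}\le1$. It suffices to prove $P(S_3)\ge\frac\delta{ed}P(S_1)P(S_2)$.

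We use the localization lemma (Kannan, Lovász and Simonovits, 1995) in the following form. Let $f_1,f_2\ge0$ be upper semicontinuous and $f_3,f_4\ge0$ lower semicontinuous on a convex body. Suppose $\int f_1\int f_2\le\int f_3\int f_4$ on every segment in the body, weighted by the $(d-1)$th power of any nonnegative affine function. Then the same inequality holds on the body.

So consider a segment $[0,L]$ with $L\le2\rho$ and such a probability density $\pi$, oriented to be nondecreasing. We may assume that it meets $S_2$. The components of $\{F<\tau\}$ on the segment are of two kinds.

* The component has endpoints $a<b$ with $F(b)=\tau$. On its last $(b-a)/d$ of length, $\pi\ge\pi(b)/e$. By Lemma 7, $S_3$ carries at least a fraction $\delta/(ed)$ of the component's mass.
* The component is $(a,L]$ with $F(a)=\tau$. By Lemma 7, $S_3$ has mass at least $\delta(L-a)\pi(a)$ in it. Moreover $\pi(S_2)\le L\pi(a)$, and the component has mass at most $(L-a)\pi(L)\le d(L-a)/L$.

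Summing over components proves the inequality. ∎

For a step $(w,\tau)$, put $\zeta=N^{-4}$, $\eta=N^{-3}$, and
$$q(\rho)=P_\rho(F(w+v)<\tau),\qquad\bar q(\rho)=q((1-\zeta)\rho),\qquad V=\frac{\int_\ell^u\rho\,\bar q(\rho)\,d\rho}{\int_\ell^uq(\rho)\,d\rho/\rho}.$$
Call the step *free* if $\bar q\ge1-\eta$ on $[u_0,u]$.

**Lemma 9.** *Let $c>1/3$, $\|w\|\le2$ and $N^{-3}\le\tau\le3$. If the step is not free, then $\mathbb E\,\Xi\le-u^{\kappa-1}N^{-O(1)}V$.*

*Proof.* Apply (3) to $S=\{F<\tau\}\cap B_3$, and write $\rho'=(1-\zeta)\rho$. The diffusion integrand satisfies $dW-\|v\|^2\le d\rho^2\,1_{\|v\|\le\rho'}$.

For the flux, put $\xi=\zeta\rho/6$ and $h=c\tau\xi$. Consider a point $re\in B(w,\rho')$ with $\tau-h<F(re)<\tau$. By (1), $(1-\xi)r_S(e)\le r\le r_S(e)$. So $r_S(e)e$ is within $\zeta\rho/2$ of this point, and $W\ge\zeta\rho^2/2$ there.

Along the ray $e$, such points have polar volume at most $\xi r_S(e)^d$. The flux integral is therefore at least $3\rho$ times their total volume. Lemma 8 on $B(w,\rho')$ now gives
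$$\mathbb E_\rho[\Xi1_S]\le(1-\zeta)^d\rho^2\bar q(\rho)\Big[d-u^{\kappa-1}N^{-O(1)}(1-\bar q(\rho))\Big].$$
Since $\kappa<1$ and $A$ is large, it remains to show that
$$\int_\ell^u\rho\,\bar q(1-\bar q)\,d\rho\ge N^{-O(1)}\int_\ell^u\rho\,\bar q\,d\rho.\tag{6}$$

This is immediate if $\bar q\le1-\eta/2$ throughout. Otherwise let $\rho_2$ be the supremum of the scales in $[\ell,u]$ where $\bar q>1-\eta/2$. Above $\rho_2$, the integrands in (6) compare pointwise. Below $\rho_2$, the right integral is at most $\rho_2^2$.

Some $\rho_1\in[u_0,u]$ has $\bar q(\rho_1)<1-\eta$, and $\bar q$ is $d$-Lipschitz in $\log\rho$. So between $\rho_1$ and $\rho_2$ there is a set of logarithmic length at least $\eta/(2d)$ on which $\bar q(1-\bar q)\ge\eta/4$. Its scales are at least $N^{-100}\rho_2$. It contributes at least $N^{-O(1)}\rho_2^2$ to the left side, which proves (6). ∎

### B.2 Proof of Theorem 2

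We may take $\epsilon=1/N$. Let $Y$ be the distance from $w$ to the convex set $\{F\le\epsilon/4\}$, and let $y$ be the nearest point of that set. If $\|w\|\le2$, then $\|y\|\le2$, $Y\le2$ and $F(w)\le\epsilon/4+Y$.

Suppose $\|w\|\le2$ and $Y\ge\epsilon/4$. The point $\epsilon w/(4F(w))$ lies in the set, so $Y\le8(F(w)-\epsilon/4)/\epsilon$. Hence $F(w)-\epsilon/4\ge\epsilon^2/32\ge2N^{-3}$.

The function $(F(y+\cdot)-\epsilon/4)_+$ satisfies (1) on $B_3$ with $c=1$. This is all that B.1 uses when $c=1$, so its lemmas apply with center $y$. Either threshold has two further properties.

* *The step is not free.* The set $\{F<F(w)\}$ lies in a half-space through $w$. Lemma 6 then gives $\bar q(u)\le\frac12+o(1)$.
* *We have $V\ge\ell^2/5$.* Moving toward $y$ gives a point of $\{F<\tau\}$ within $2N^3t$ of $w$. Contracting toward that point by the factor $1-1/N$ shows $q\le4\bar q$ on $[u/2,u]$. At smaller scales $q(\rho)=\bar q(\rho/(1-\zeta))$. Thus $\int q\,d\rho/\rho\le5\int\bar q\,d\rho/\rho$.

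Here $\kappa=0$ and $\ell=t/4$. By Lemma 9, $\|w-y\|^2$ drops in expectation by at least $uN^{-O(1)}$. Write $Y'$ for the next value of $Y$. Using $Y'-Y\le(Y'^2-Y^2)/(2Y)$, and absorbing the sampling error, we obtain
$$\mathbb E[Y'-Y]\le-\beta u,\qquad\beta=N^{-O(1)}\le1.$$
Also $|Y'-Y|\le u$ in every generation.

Take $g=\lceil2/(\beta u)\rceil$. While the process stays in $B_2$, (4) bounds the total drift of $\|w\|^2$ by $gdu^2$. The martingale part has variance at most $25gu^2$. For large $A$ both quantities are at most $N^{-2}$. By Doob's inequality, the process leaves $B_2$ with probability at most $N^{-2}$.

We finish with the exponential drift argument of Hajek (1982). Put $\lambda=\beta/(2u)$. When $Y\ge\epsilon/4$, we have $\mathbb Ee^{\lambda(Y'-Y)}\le1-\beta^2/4$. Therefore
$$\mathbb E\big[e^{\lambda Y_g};\text{ no exit}\big]\le(1-\beta^2/4)^ge^\lambda+4\beta^{-2}e^{\lambda(\epsilon/4+u)}.$$
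The first term is at most 1, and $\lambda\epsilon\ge N$ for large $A$. Markov's inequality gives $Y_g\le\epsilon/2$ with total failure probability $O(N^{-2})$. In that case $F(w_g)\le\epsilon$. ∎

### B.3 Proof of Theorem 3

By homogeneity we may shrink parameter space by the factor $N$. Then $\|w_0\|\le1/N$, and it suffices to attain $F\le N^{-2}$. Stop at the first time $T$ at which $F\le N^{-2}$ or $\|w\|>2$, or at time $g$. By the remarks after Lemma 6, we may analyze the exact process of A.1.

Free steps may drift outward. We bound the length of a run of free steps, and then the number of runs.

**Runs have expected length at most $3N^3$.** Call a step *big* if $\rho\ge u_0$, and let $\mu_0$ be wide-scale noise on $[u_0,u]$. A free step is big with probability at least $1/C$. Given that it is big, its law is within $2\eta$ of $\mu_0$ in TV.

Follow a run until it ends or has lasted $N^3$ steps. Afterwards continue artificially with independent $\mu_0$ steps. Put $n=N^2$, and let $Y_i$ be the position just after the $i$th big step. Let $X_i$ be a $\mu_0$ random walk with the same start.

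The small steps have total length at most $N^3u_0$. A shift of this length changes $\mu_0$ by at most $0.05+o(1)$ in TV, because the scales below $N^5u_0$ have probability $0.05$. Absorb all small steps before big step $n$ into that step, and the following ones into big step $n+1$. This shows that $(Y_n,Y_{n+1})$ is within $0.1+o(1)$ of $(X_n,X_{n+1})$ in TV.

The density of $X_n-X_0$ is radially nonincreasing. Shifting it by $v$ therefore changes it in TV by the mass of a centered slab of width $\|v\|\le u$. That mass is $o(1)$ by the Berry–Esseen theorem, since one coordinate of a step is bounded by $u$ and has variance at least $u^2/(Cd\log N)$. So $(X_n,X_{n+1})$ is within $o(1)$ of its reversal. With Lemma 6 this gives
$$\Pr\big(F(X_{n+1})\le F(X_n)+N^3t\big)\le\tfrac12+o(1).$$

Outside an event of probability $o(1)$, a run lasting $N^3$ steps contains $n+1$ big steps. In that case $F(Y_{n+1})\le F(Y_n)+N^3t$, because no step raises $F$ by more than $t$. So the run lasts that long with probability at most $0.6+o(1)\le2/3$. Iterating proves the claim.

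**A step is followed by a free step with probability at most $N^{O(1)}V/u^2$.** Fix $(w,\tau)$. The next threshold is at most $\tau+t$. By Lemma 6, the next step can be free only if it starts in
$$E=\{x:P_\sigma(F(x+v)<\tau)\ge0.9\text{ for all }\sigma\in[u_0,u]\}.$$
It suffices to prove
$$\int_\ell^uP_\rho(w+v\in E)\frac{d\rho}\rho\le N^{O(1)}u^{-2}\int_\ell^u\rho\,\bar q\,d\rho.\tag{7}$$

If $E$ meets $B(w,Nu_0)$, then $\bar q\ge1/2$ on $[u/2,u]$. The left side is at most $\Lambda$, so (7) holds.

Otherwise only scales $\rho\ge Nu_0$ contribute. For any $x\in B(w,\rho)$, at least a third of $B(x,\rho/N)$ lies in $B(w,(1-\zeta)\rho)$. Indeed, the worst case is $\|x-w\|=\rho$. There an inward component of $\rho/N^2$ suffices, and this has probability at least $\frac12-\sqrt d/N$.

If also $x\in E$, at least a fifth of $B(x,\rho/N)$ lies in $\{F<\tau\}\cap B(w,(1-\zeta)\rho)$. Integrating over $x$ gives $P_\rho(w+v\in E)\le5\bar q(\rho)$, and (7) follows.

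**Summation.** Let $\mathcal V$ be the expected sum of $V$ over non-free steps before $T$. The expected number of free steps is at most $3N^3(1+N^{O(1)}\mathcal V/u^2)$. By (4) and Lemma 9,
$$\mathbb E\|w_T\|^2\le N^{-2}+3N^4u^2+\big(N^{O(1)}-u^{\kappa-1}N^{-O(1)}\big)\mathcal V.$$
For large $A$ the last coefficient is at most $-1$. Hence $\mathcal V\le1$ and $\Pr(\|w_T\|>2)\le N^{-2}$.

A step with threshold $F+t$ has $\bar q=1$ on $[\ell,2\ell]$, so $V\ge\ell^2/\Lambda$. The expected number of such steps, free or not, is thus polynomial. Each raises $F$ by at most $t$, while each other step lowers $F$ by at least $t$. So the other steps outnumber them by at most $1/t$.

It follows that $\mathbb ET$ has a polynomial bound independent of $g$. Take $g$ to be $N^2$ times this bound and apply Markov's inequality. ∎

### B.4 Proof of Theorem 4

Put $K=13+10/c$ and $\delta=\epsilon^{1/K}$. In this section constants may depend on $c,A,d$, and $\delta\to0$. Choose $d\ge20KA$. Write $n=d-1$ and $w=(r,z)\in\mathbb R\times\mathbb R^n$, with basis $e_0,\dots,e_n$. Primes denote values at a mutant.

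**Case 1: $t\ge\epsilon/\delta^2$ or $u\le t\delta^{3+1/c}/\epsilon$.** Take $x$ uniform on a small sphere, so that $F=(\epsilon/\delta)\|w\|^c$. Start at norm 1. Let $\Phi=\|w\|^{2-d}$, which is superharmonic, and set $\Phi=0$ after extinction.

From $\|w\|\ge1$, summing over the mutants gives $\mathbb E\Phi'\le p$. We claim that $\mathbb E\Phi'\le\Phi$ when $\delta^{1/c}<\|w\|<1$.

If $t<\epsilon/\delta^2$, then $u\le\delta^{1+1/c}$ and $|F'-F|\le2(\epsilon/\delta)\delta^{1-1/c}u<t$. All mutants are neutral, and the claim follows.

If $t\ge\epsilon/\delta^2$, no mutant is beneficial, and the neutral ones form a ball $B_R$ with $R\ge10$. At each scale, the set $B(w,\rho)\cap B_R$ either equals $B(w,\rho)$ or contains $B_8$. In the latter case the mean of $\Phi$ over it is at most $\frac d28^{2-d}\le1$. The claim follows again.

So the probability of attaining loss $\epsilon$ is at most $(1+gp)\delta^{(d-2)/c}\le\epsilon$.

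**Case 2: $\ell\ge(t/\delta)^{1/c}$.** Use inputs on the coordinate axes, so that $F=\delta|r|^c+\frac1{2n}\sum_i|z_i|^c$. Start at $e_0$. A mutant that can survive has $\|v_z\|^c\le C(t+\delta\rho^c)\le C\delta\rho^c$. This has probability $O(\delta^{n/c})$. So the line goes extinct at once with probability at least $1-\epsilon$.

**Case 3: all remaining parameters.** Put $\gamma=\delta^{10}$ and $a=t/(\delta\gamma)$. Then
$$a^c\le\gamma,\qquad u\ge a/\delta,\qquad\ell\le a\delta^{10/c}.$$
With probability $1/2$, let $x=2^{-1/c}(e_i-ay\,e_0)$, where $i$ is uniform in $\{1,\dots,n\}$ and $y\sim\nu$. Otherwise let $x$ be the multiple of $e_0$ that, by (5), makes
$$F(w)=\gamma|r|^c+H(w),\qquad H(w)=\frac{(a|r|)^c}{4n}\sum_i\chi\Big(\frac{|z_i|}{a|r|}\Big).$$
Thus $H=0$ on the convex cone $Q=\{\|z\|_\infty\le ar\}$. From (5) we also have
$$\|z\|_\infty^c\le4nH(w)+2(a|r|)^c.\tag{8}$$

Start at $r^c=\delta^2$, $z=0$. Call a state *regular* if $r>0$, $\delta^3\le r^c\le1$ and $H\le t\delta^{-3}$. Regular states have $F\ge\delta^{13}>\epsilon$ and $\ell=o(ar)$. We show that the process stays regular. All estimates below are at regular states.

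*Step 1: survivors stay close to the cone.* A mutant that can survive satisfies
$$H'\le H+t+\gamma(r^c-|r'|^c).\tag{9}$$
Put $L=ar\delta^{-1/2}$. Call a mutant *near* if $|v_r|\le L$, and *far* otherwise.

We have $t\delta^{-3}\le(ar)^c$. By (8) and (9), a far mutant that can survive has $\|v_z\|\le C\delta^{1/2}|v_r|$. The probability of ever drawing one is $O(gp\delta^{n/2})=o(\epsilon)$. We therefore discard far mutants. The description in A.1 remains valid for the near ones.

A near mutant has $r'=(1+o(1))r$ and
$$\gamma|r'^c-r^c|\le t\,r^c\delta^{-3/2}.\tag{10}$$
If it can survive, then $H'\le2t\delta^{-3}$, so $\chi(|z_i'|/(ar'))\le Ca^{1-c}\delta^5$ for each $i$. Define the depth $b(w)=1-\|z\|_\infty/(ar)$. We obtain
$$b'\ge-Ca^\kappa\delta^5\ge-\omega,\qquad\omega:=a\delta^4.\tag{11}$$
This is where $c\le1/3$, equivalently $\kappa\ge1$, is needed. In particular, $\|v\|\le2L$.

*Step 2: returns to the floor are frequent.* Let $\mu=\int_\ell^uP_\rho\,d\rho/\rho$. Its density is at most $C\|v\|^{-d}$, and is at least $\|v\|^{-d}/C$ for $\ell\le\|v\|\le2L$.

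Fix a threshold $\tau$. Let $S$ be the set of near mutants with $F'<\tau$. Let $R\subset S$ consist of the *resets*, meaning those with $b'\ge1/2$ and $r'\le r-ar$. Call a move *significant* if $\|v\|^c\ge t/(2g)$. Resets are significant. We claim that
$$\mu(S\cap\text{significant})\le C\log(1/\delta)\,\mu(R),\qquad\int_S\|v\|\,d\mu\le CL\,\mu(R).\tag{12}$$

Define $r_\tau$ by $\gamma r_\tau^c=\tau$. A near section of $S$ at $r'$ is empty if $r'\ge r_\tau$. Otherwise it lies between the cube $[-ar',ar']^n$ and its dilation by $1+\omega$.

* If $r_\tau\le r-ar$, the density varies by a bounded factor within each section. So $\mu(R)\ge\mu(S)/C$.
* If $r_\tau>r-ar$, the sections with $r-2ar\le r'\le r-ar$ give $\mu(R)\ge1/C$. The upper bound on the density then controls both left sides.

This proves (12).

By (12), except with probability $o(\epsilon)$, every $\lfloor\delta^{-1/2}\rfloor$ consecutive significant moves include a reset. All insignificant moves together raise $F$ and $H$ by at most $t$. A reset makes $H=0$, so (9) and (10) keep $H\le Ct\delta^{-2}$.

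Between resets, $F$ rises by at most $2t\delta^{-1/2}$. A reset from $r\ge1/4$ lowers $F$ by at least $\gamma a/C=t/(C\delta)$, which is larger. By induction, $r\le1/4$ just after every reset. Hence $F<\gamma$ and $r<1$ throughout. Regularity can therefore fail only through $r^c<\delta^3$.

*Step 3: a supermartingale.* Put $\vartheta=1-1/(KA)$. Since $\omega\ge t\ge\delta^{KA}$, we have $\omega^{1-\vartheta}\ge\delta$. Define
$$\Phi_0=\|w\|^{3-d},\qquad U=\max(b,\omega)^{-\vartheta},\qquad\Phi=\Phi_0\,(1+\delta a^2U).$$
Here $\delta a^2U\le1$, and $|\Delta\Phi_0|\le C\Phi_0\|v\|/r=o(\Phi_0)$. Therefore
$$\Delta\Phi\le(1+\delta a^2U)\,\Delta\Phi_0+\delta a^2\Phi_0\big[2(\Delta U)_+-\tfrac12(\Delta U)_-\big].\tag{13}$$
We show that $\int_S\Delta\Phi\,d\mu\le0$ whenever $r^c\le\delta^2$.

Suppose first that $b\le\omega$. Then $U$ is maximal, and a reset lowers it to at most 2. Also $\delta a^2\omega^{-\vartheta}\ge a\delta^{-2}$. By (12) and (13),
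$$\int_S\Delta\Phi\,d\mu\le\Phi_0\,\mu(R)\big(Ca\delta^{-1/2}-a\delta^{-2}/4\big)\le0.$$

Now suppose that $b>\omega$, so $H=0$. By (10), no near mutant is beneficial, and every near mutant in $Q$ is neutral. We estimate three contributions.

**(a) Mutants in the cone with $\rho\le L$.** Put $I=\mathbb E_\rho[W1_Q]$. Since $Q$ is convex and contains $w$, it meets each ray from $w$ in an initial segment. For $0\le y_0\le\rho$,
$$\int_0^{y_0}y^{d+1}dy\le\frac d2\int_0^{y_0}(\rho^2-y^2)y^{d-1}dy.$$
Hence $\mathbb E_\rho[\|v\|^21_Q]\le dI/2$. The indicator $1_Q$ is constant along rays from the origin. Applying (2) with $G=1_Q$ and with $G=\Xi1_Q$ gives
$$\mathbb E_\rho[\Xi1_Q]\ge dI/2,\qquad\mathbb E_\rho[\Xi^21_Q]\le(2+o(1))\|w\|^2I.$$
A second-order Taylor expansion in $\|w\|^2$ now yields
$$\mathbb E_\rho[\Delta\Phi_0\,1_Q]\le\frac{(d-3)\,\Phi_0I}{4\|w\|^2}\big(-d+(d-1)+o(1)\big)\le0.$$
For $ar\le\rho\le2ar$ we have $I\ge(ar)^2/C$. So this part contributes at most $-a^2\Phi_0/C$ to $\int_S\Delta\Phi_0\,d\mu$.

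**(b) The rest of $\int_S\Delta\Phi_0\,d\mu$.** Scales above $L$ give $S$ mass $O(\delta^{n/2})=o(a^2)$. At smaller scales, (11) confines $S\setminus Q$ to $2n$ slabs of thickness $O(\omega ar)$. Its $P_\rho$-mass is at most $\min(1,C\omega ar/\rho)$. It therefore contributes at most $C\Phi_0\,\omega a\log(1/\delta)=o(a^2)\Phi_0$.

**(c) The change in $U$.** Put $\sigma=\rho/(ar)$, so that $|b'-b|\le C\sigma$ on $S$. For $\sigma\le b/(2C)$, we have $|\Delta U|\le CU\sigma/b$.

At larger scales, the slab bound gives $P_\rho(S\cap\{b'\le x\})\le Cx/\sigma$ for $x\ge\omega$. Since $\vartheta<1$, it follows that $\mathbb E_\rho[U'1_S]\le C\sigma^{-\vartheta}$. Integrating over both ranges of scales,
$$\int_S(\Delta U)_+\,d\mu\le C_1U.$$

Conversely, let $\max\{Cb,\ell/(ar)\}\le\sigma\le1$. The ball $B(w,\rho)$ contains a ball of comparable radius, displaced toward the axis, on which $b'\ge2b$. Thus
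$$\int_S(\Delta U)_-\,d\mu\ge\frac UC\log\frac1{\max\{Cb,\ell/(ar)\}}.$$
This exceeds $4C_1U$ when $b$ is below a small constant. For larger $b$, $U$ is bounded. In both cases, the last term of (13) integrates to at most $C\delta a^2\Phi_0$.

Contribution (a) dominates (b) and (c), as required.

*Step 4: stopping.* From a state with $r^c>\delta^2$, the next value of $\Phi$ is at most $C\delta^{-2(d-3)/c}$. So the process stopped at its first irregular state has $\mathbb E\Phi\le Cg\,\delta^{-2(d-3)/c}$ at time $g$. An exit with $r^c<\delta^3$ has $\Phi\ge\delta^{-3(d-3)/c}/C$. Such an exit therefore has probability at most $Cg\,\delta^{(d-3)/c}=o(\epsilon)$. ∎

### B.5 Proof of Theorem 5

We make sizeable mutations rare and use the tolerance to reproduce the acceptance rule of Barker (1965). The link between rare mutations and Gibbs measures is known in population genetics (Sella and Hirsh, 2005).

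Rescale as in B.3, so that $\|w_0\|\le1/N$ and the target loss is $\phi=N^{-2}$. Set
$$\Theta=N^{-6},\quad u=(\Theta/2)^{1/c},\quad n=\lceil4N/u^2\rceil,\quad\ell_1=ue^{-N},\quad\ell=ue^{-nN^3},$$
$$p=2,\quad g=n^2N^2,\quad h=\Theta/(nN^2),\quad M=e^N/\ell.$$
The *label* $U$ of a genome is the fractional part of $M\theta_1$. Its tolerance is $\Theta\log\frac{1+U}{1-U}$, clipped to $[h,\Theta]$.

**An ideal chain.** Propose wide-scale noise on $[\ell_1,u]$. Accept with probability $\psi(\Delta)=1/(1+e^{\Delta/\Theta})$, where $\Delta=F(w+v)-F(w)$. Since $|\Delta|\le\Theta/2$, we have $\psi\ge1/4$ and $\psi'\le-1/(6\Theta)$.

Homogeneity gives $r\partial_rF=cF$. If $F(w)>\phi/4$, then (2) yields
$$\mathbb E_\rho[\psi\,\Xi]\le\Big(d-\frac{c\phi}{48\Theta}\Big)\mathbb E_\rho W\le-\rho^2.$$
The drift of $\|w\|^2$ is thus at most $-u^2/(4N)$. By optional stopping and Markov's inequality, the chain attains $F\le\phi/4$ within $n$ steps with probability at least $1-N^{-2}$.

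The chain preserves the measure $e^{-F/\Theta}dw$. After its next accepted move, its density is at most $4/|B_{\ell_1}|$ and is supported on $\{F\le\phi/2\}$. From then on, its density is at most $4e^{(\phi/2-F)/\Theta}/|B_{\ell_1}|$. The probability that $F>\phi$ at any of the next $3n$ steps is at most
$$12n\,(4nu/\ell_1)^d\,e^{-N^4/2}\le N^{-2}.$$
So $F\le\phi$ at all steps from $n$ to $3n$, with probability $1-O(N^{-2})$.

**Coupling.** Call a mutation *sizeable* if $\rho\ge\ell_1$. This has probability $1/(nN^2)$. With probability $1-O(N^{-2})$, there are between $n$ and $3n$ sizeable mutations, none is in the first generation, and no two share a generation.

Resample each mutant's first coordinate uniformly within its grid cell of length $1/M$. This changes the law of the whole run by at most $Cgd/(M\ell)$ in TV, which is exponentially small. It makes the labels uniform and independent of the unmodified mutations.

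Compare this process with one that uses the same labels and tie-breaking coins, but evaluates exactly, does not clip, and applies only the unmodified sizeable mutations. In that process every parent after the first has a fresh uniform label. Its tolerance therefore has distribution function $\tanh(x/(2\Theta))$. A sizeable mutant competes with one neutral mutant, and wins with probability
$$\tfrac12\Pr(t>\Delta)+\tfrac12\Pr(t\le-\Delta)=\psi(\Delta).$$
The generations with a sizeable mutant thus follow the ideal chain.

As long as their decisions agree, the two processes are within $g(\ell_1+1/M)$ of each other, which is exponentially small. A polynomial $s$ makes all sampling errors at most $h/4$, except with probability $N^{-2}$. Every non-sizeable mutant is then neutral.

Upper clipping has no effect, because $|\Delta|+h<\Theta$. A sizeable mutant is classified differently only if the unclipped tolerance lies within $3h$ of $|\Delta|$. Over $3n$ such mutants, this has probability $O(nh/\Theta)=O(N^{-2})$.

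Hence $F(w_g)\le2\phi$ with probability $1-O(N^{-2})$. Undoing the rescaling gives loss at most $2N^{c-2}\le\epsilon$. ∎
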